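# Sharp Certified $\ell_2$ Attribution Robustness for Uniformly Smoothed Attributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Attributions can be manipulated by small input perturbations. Wang and Kong proposed to average an attribution over an $\ell_2$ ball of radius $r$ in $\mathbb R^d$, and stated a lower bound on the cosine similarity between the clean and perturbed averages. We show that this bound is false as stated, and determine the exact worst case under the same hypothesis. We then go beyond that worst case for gradient-based attributions of a class probability.

For saliency maps of $L$-Lipschitz functions with values in $[0,1]$, we find the exact Lipschitz constant of the smoothed attribution for all $d\ge2$, $L$ and $r$. It is at most $L/r+d/(2r^2)$, whereas the known constant has order $\sqrt d\,L/r$. When $Lr\ge d$, the certified radius grows by a factor of order $\sqrt d$ at every input with nonzero smoothed attribution. The new radius is asymptotically exact for small attributions, and optimal up to an absolute constant for attribution norms up to a fixed fraction of the maximum. The certificate extends to integrated gradients. Slightly randomizing the radius removes $L$ for saliency maps and leaves only $\log L$ for integrated gradients.

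## 1 Introduction

An attribution tells a user which input features drove a prediction. Its value in medical or safety-related decisions depends on its stability, and small perturbations can change it drastically [6, 9]. Training against such perturbations helps empirically but does not rule out a stronger attack. A certificate does.

Wang and Kong [19] smooth an attribution $g$ by setting $h(x)=\mathbb E\,g(x+\eta)$, with $\eta$ uniform on the ball $\mathcal B(0;r)$. They study

$$\min_{\delta}\ \cos\big(h(x),h(x+\delta)\big)\quad\text{s.t.}\quad\|\delta\|_2\le\epsilon. \tag{1}$$

Their main theorem states that if $\|g\|_2\le M$, then (1) is at least

$$T_{\rm WK}=\frac{\|h(x)\|_2}{\sqrt{\|h(x)\|_2^2+M^2V_U^2/V_{\mathcal S}^2}}. \tag{2}$$

Here $V_{\mathcal S}$ is the volume of the ball, and $V_U$ is the volume of the symmetric difference of two such balls whose centers are $\epsilon$ apart. They point out that the bound becomes uninformative when $M$ is large.

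We find that this difficulty is inherent in certificates based on $M$ alone. For the saliency map of a class probability, no such certificate reaches radius $\sqrt2/M$, however large $r$ is. The setting of [19] contains two further facts that its proof does not use: the attributions are built from gradients, and the softmax output lies in $[0,1]$. Together they give much stronger guarantees. Our contributions are as follows.

- We give a counterexample to (2) and a closed form for the best bound under the hypothesis $\|g\|_2\le M$ (Theorem 1).
- For saliency maps, we determine the exact Lipschitz constant of $h$ and derive a cosine certificate with matching upper bounds on its radius (Theorem 2). It uses the same noise and the same measured quantity as (2). For $Lr\ge d$, its radius exceeds both the corrected radius and the one claimed by (2) by a factor of order $\sqrt d$ (Corollary 1).
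- We extend the certificate to gradient×input and integrated gradients. We also show that randomizing the radius by a relative amount $1/\sqrt d$ makes the dependence on $L$ at most logarithmic (Theorem 3).

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the certificates, Section 5 illustrates them, and Section 6 concludes. Proofs are in Appendix A.

## 2 Related works

### 2.1 Attribution methods

We consider saliency maps [16], gradient×input [15] and integrated gradients [18]. Averaging attributions over input noise goes back to SmoothGrad [17], which uses Gaussian noise.

### 2.2 Attribution attacks and defenses

Ghorbani et al. [9] and Dombrowski et al. [6] demonstrated attacks on attributions. Levine et al. [12] and Liu et al. [14] certify top-$k$ features of smoothed explanations. Wang et al. [20] show that Gaussian SmoothGrad with standard deviation $\sigma$ is $2F/\sigma^2$-Lipschitz when $|f|\le F$. Thus bounded outputs have been used before with Gaussian noise, where both derivatives can be moved onto the smooth density. That argument does not apply to the ball, and we show that a term in $L$ is unavoidable there.

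The closest work is [19]. We take from it problem (1) and the splitting of two balls into shared and unshared parts.

### 2.3 Randomized smoothing

Smoothing certificates exist for labels [3], structured outputs [10] and regression [23], and they can use gradient information [11]. Xia et al. [21] certify the cosine between a Gaussian-smoothed unit-norm feature and the clean unsmoothed feature. Their bound uses no gradient structure of the feature map.

In optimization, the ball average of an $L$-Lipschitz function is known to have an $O(\sqrt d\,L/r)$-Lipschitz gradient [7, 22]. This order is tight without a restriction on the range [13], and it remains the standard estimate [1]. The surface formula (3) below is also standard [8]. Delattre et al. [4] and Chen et al. [2] combine a bounded range with a Lipschitz bound to control the first derivative of a Gaussian average. We use the same pair of constraints for the second derivative of a ball average. A different refinement of ball smoothing, through local subgradient variation, appears in [5].

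## 3 Uniformly smoothed attribution

Throughout, $d\ge2$ and $\|\cdot\|$ is the Euclidean norm. Let $\mathcal F_L$ be the set of $L$-Lipschitz functions $f:\mathbb R^d\to[0,1]$. We think of $f$ as the softmax probability of a fixed class. With a baseline $x'$ and the coordinatewise product $\odot$, the three attributions are

$$g_{\rm SM}(z)=\nabla f(z),\qquad g_{\rm GI}(z)=(z-x')\odot\nabla f(z),$$

$$g_{\rm IG}(z)=(z-x')\odot\int_0^1\nabla f\big(x'+\alpha(z-x')\big)\,d\alpha .$$

They are defined almost everywhere, which suffices to define $h$. For saliency maps, the least admissible $M$ is the Lipschitz constant of $f$.

We write

$$c=\|h(x)\|,\qquad \sigma=\frac r{\sqrt d},\qquad \tau=\tau(\epsilon)=\frac{V_U}{2V_{\mathcal S}}=\Pr\big(|\eta_1|\le\epsilon/2\big).$$

The last equality holds because the intersection of the two balls consists of two caps, each congruent to $\mathcal B(0;r)\cap\{z_1\ge\epsilon/2\}$. We assume $c>0$. If $h(x+\delta)=0$, we count the cosine as $-1$, so that a vanishing attribution is never certified.

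Let $u$ be uniform on the unit sphere. The divergence theorem gives, for any vector $v$ and locally Lipschitz function $G$,

$$\mathbb E\,\partial_vG(y+\eta)=\frac dr\,\mathbb E\big[(u\cdot v)\,G(y+ru)\big]. \tag{3}$$

Taking $G=f-\frac12$ and using $\mathbb E|u_1|\le1/\sqrt d$ shows that a smoothed saliency map satisfies

$$c\le\min\{L,\ 1/(2\sigma)\}. \tag{4}$$

## 4 Certifying the cosine similarity

### 4.1 One-dimensional reformulation

A bound on the displacement of $h$ gives a bound on the cosine.

**Lemma 1.** *If $\|\tilde p-p\|\le\ell<\|p\|$, then $\cos(p,\tilde p)\ge\sqrt{1-\ell^2/\|p\|^2}$.*

To bound the displacement of a smoothed saliency map, we work along meridians of the sphere. Fix a point $y$ and a unit vector $v$. Write

$$u=\varsigma\sin\vartheta\,v+\cos\vartheta\,\omega,\qquad t=\partial u/\partial\vartheta,$$

where $\varsigma=\pm1$, $\vartheta\in[0,\pi/2]$, and $\omega\perp v$ is a unit vector. The radial and tangential derivatives of $f$ are

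$$N=u\cdot\nabla f(y+ru),\qquad S=t\cdot\nabla f(y+ru).$$

Define the weights

$$a(\vartheta)=\kappa_d\sin^2\vartheta\cos^{d-2}\vartheta,\qquad b(\vartheta)=\kappa_d\sin\vartheta\cos^{d-1}\vartheta,\qquad\kappa_d=\frac{2\,\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}.$$

**Lemma 2.** *For smooth $f$ and $g=\nabla f$,*

$$v^\top\nabla h(y)\,v=\frac dr\,\mathbb E_{\varsigma,\omega}\int_0^{\pi/2}(aN+bS)\,d\vartheta. \tag{5}$$

*Moreover, $\int a=1/d$, $\int\sqrt{a^2+b^2}\le1/\sqrt d$, and $b$ is log-concave with $\max b\le1/2$.*

This identity explains the improvement. The radial derivative can have size $L$ everywhere on the sphere, but its total weight is only $1/d$. The tangential derivative has total weight of order $1/\sqrt d$, but its integral over any interval of angles is at most $1/r$ in absolute value, because $0\le f\le1$.

### 4.2 Exact lower bound for bounded attributions

The bound (2) fails for every $r,\epsilon>0$. Take

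$$f(z)=\min\{|z_1|/(r+\epsilon),\,1\},\qquad g=\nabla f,\qquad x=\tfrac\epsilon2e_1,\qquad\delta=-\epsilon e_1.$$

Then $h(x)=\frac{\tau}{r+\epsilon}e_1=-h(x+\delta)$. The cosine is $-1$, although $T_{\rm WK}>0$. The proof in [19] takes the worst displacement to be orthogonal to $h(x)$. In the extremal case of Lemma 1, it is orthogonal to the perturbed vector instead.

The following theorem gives the correct value.

**Theorem 1.** *Let $\epsilon>0$ and $\mu=c/M\in(0,1]$. The minimum of $\cos(h(x),h(x+\delta))$, over all $\|\delta\|\le\epsilon$ and all measurable $g:\mathbb R^d\to\mathbb R^d$ with $\|g\|\le M$ and $\|h(x)\|=c$, equals*

$$T_{\rm bd}=\begin{cases}-1,&\mu\le2\tau,\\[3pt] \sqrt{1-4\tau^2/\mu^2},&\mu>2\tau,\ \ \mu^2\le1-2\tau+4\tau^2,\\[3pt] \cos\Big(\arccos\dfrac{\mu^2+1-2\tau}{2\mu(1-\tau)}+\arcsin\dfrac{\tau}{1-\tau}\Big),&\text{otherwise.}\end{cases}$$

In the first two cases, $T_{\rm bd}<T_{\rm WK}$. In the third, it can be larger: for $\mu=1$ and $\tau\to0$, the exact angle is asymptotically half the angle allowed by (2). Since Theorem 1 is exact, any further progress must use more than the bound on $\|g\|$.

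### 4.3 Lower bound for gradient-based attributions

Define

$$K=\frac dr\min_{\lambda\ge0}J(\lambda),\qquad J(\lambda)=\frac\lambda r+L\int_0^{\pi/2}\sqrt{a^2+(b-\lambda)_+^2}\;d\vartheta. \tag{6}$$

For a threshold $T\in(0,1)$, let $\epsilon^*(c,T)$ be the supremum of the radii $\epsilon$ for which (1) is at least $T$ for the saliency map of every $f\in\mathcal F_L$ with $\|h(x)\|=c$. No valid certificate based on $c,L,r,d$ can exceed this radius. Our main result is the following.

**Theorem 2.** *Let $f\in\mathcal F_L$, $g=\nabla f$, and let $\eta$ be uniform on $\mathcal B(0;r)$.*

*(i) The map $h$ is $K$-Lipschitz. Hence, whenever $\|\delta\|\le\epsilon<c/K$,*

$$\cos\big(h(x),h(x+\delta)\big)\ge\sqrt{1-\frac{K^2\epsilon^2}{\|h(x)\|^2}}. \tag{7}$$

*The constant satisfies*

$$K\le\min\Big\{\frac{\sqrt d\,L}r,\ \frac Lr+\frac d{2r^2}\Big\}. \tag{8}$$

*(ii) For every $d,L,r$, no Lipschitz constant smaller than $K$ is valid on all of $\mathcal F_L$. For every $T\in(0,1)$,*

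$$\lim_{c\to0}\frac{\epsilon^*(c,T)}{c\sqrt{1-T^2}/K}=1.$$

*(iii) Let $H=\min\{L,1/\sigma\}$ and $k=\max\{L/r,H/\sigma\}$. Then $k/4\le K\le3k/2$. For all $0<c\le H/105$ and $T\in(0,1)$,*

$$1\le\frac{\epsilon^*(c,T)}{c\sqrt{1-T^2}/K}\le23.$$

We note the following properties.

1. No second derivative of the network is required, so ReLU networks are covered.
2. The constant $K$ comes from a convex minimization in one variable and does not depend on the input. The choice $\lambda=0$ recovers the classical estimate.
3. The largest possible $c$ lies between $H/4$ and $H$. Part (iii) therefore covers a fixed fraction of the feasible range, uniformly in $d,L,r$.
4. Since $K\ge L/(4r)$, the dependence on $L$ cannot be removed for a ball of fixed radius.

Integrated gradients fit the same analysis because they have the form $(z-x')\odot\nabla\Phi(z)$, for a potential $\Phi$ whose oscillation grows only logarithmically in $L$. The next theorem also allows a random radius, which lets the bounded range control the radial derivative. The case $w=0$ is the smoothing of [19].

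**Theorem 3.** *Let $f\in\mathcal F_L$ and $w\ge0$. Draw $\rho$ uniformly from $[r,r+w]$, and then $\eta$ uniformly from $\mathcal B(0;\rho)$. Set $\Delta=1$ for SM and GI, and*

$$\Delta=1+\max\{0,\ \ln(2L(r+w+\epsilon))\}\quad\text{for IG}.$$

*Let $X=\|x-x'\|_\infty+\epsilon$ and $L_w=\min\{L,\Delta/w\}$, with $L_0=L$. Then $\|h(x+\delta)-h(x)\|\le K_w\|\delta\|$ for all $\|\delta\|\le\epsilon$, where*

$$K_w=\begin{cases}\dfrac{L_w}r+\dfrac1{2\sigma^2}&\text{for SM},\\[8pt] \dfrac{(X+r)L_w}{r}+\Delta\Big(\dfrac X{2\sigma^2}+\dfrac5{4\sigma}\Big)&\text{for GI and IG}.\end{cases}$$

*If $K_w\epsilon<c$, then (7) holds with $K_w$ in place of $K$.*

For GI and IG, the Lipschitz bound on $f$ gives $M=(X+r)L$ on the sampled region. With $w=0$, the term linear in $L$ is then $M/r$, whereas the volume argument gives a constant of order $\sqrt d\,M/r$. If a smaller $M$ is known for a particular network, one can take the better of Theorems 1 and 3.

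With $w=\sigma$, the radius varies by a relative amount $1/\sqrt d$, and

$$K_w\le\Big(\frac12+\frac1{\sqrt d}\Big)\frac1{\sigma^2}\quad\text{(SM)},\qquad K_w\le\Delta\Big[\Big(\frac12+\frac1{\sqrt d}\Big)\frac X{\sigma^2}+\frac9{4\sigma}\Big]\quad\text{(GI, IG)}. \tag{9}$$

The saliency bound has the same order as the Gaussian bound of [20]. For integrated gradients, the attribution certified in the experiments of [19], $L$ enters only through a logarithm.

### 4.4 Alternative formulation as a certified radius

One may instead fix a threshold $T$ and ask how large a perturbation is allowed.

**Corollary 1.** *In the setting of Theorem 2, let $T\in(0,1)$, $M=L$ and $\epsilon_T=c\sqrt{1-T^2}/K$.*

*(i) The cosine is at least $T$ for all $\|\delta\|\le\epsilon_T$.*

*(ii) Suppose $L\sigma\ge1$, and put $\Lambda=\min\{\sqrt d,L\sigma\}$. Every $\epsilon$ with $T_{\rm bd}\ge T$ satisfies $\epsilon\le5\epsilon_T/\Lambda$. If $T\ge1/2$, every $\epsilon$ with $T_{\rm WK}\ge T$ satisfies $\epsilon\le9\epsilon_T/\Lambda$. When $Lr\ge d$, we have $\Lambda=\sqrt d$.*

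*(iii) For every $f\in\mathcal F_L$, $x$ and $r$, the inequality $T_{\rm bd}\ge T$ forces $\epsilon<\sqrt2/L$. In contrast, for $r=d/L$ there are $f$ and $x$ with $\epsilon_T\ge\sqrt{d(1-T^2)}/(9L)$.*

## 5 Numerical illustration

The table evaluates the Lipschitz bounds for smoothed saliency maps at $\sigma=0.25$ and $L=1000$. These are values of formulas, not measurements on trained networks. The radius certified through Lemma 1 is inversely proportional to each entry.

| $d$ | Without the range constraint ($\lambda=0$) | Bound (8) | Random radius, bound (9) |
|---|---|---|---|
| 784 | about 3190 | 151 | 8.6 |
| 3,072 | about 3190 | 81 | 8.3 |
| 150,528 | about 3190 | 19 | 8.1 |

The cosine bounds tabulated in the main text of [19] use $d\ge784$, $r\le3.5$ and $\epsilon\ge0.5$. Since $\mathbb E\eta_1^2=r^2/(d+2)$, Chebyshev's inequality gives $\tau\ge3/4$ there, so $T_{\rm bd}=-1$. Those values therefore do not follow from boundedness of $g$. Theorem 2 does not certify those settings either, since $c/K\le4\sigma\le0.5$. Such attack sizes require a larger smoothing radius.

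## 6 Conclusion and limitations

We determined the exact cosine certificate for bounded attributions under uniform smoothing. For gradients of a class probability, separating radial from tangential derivatives gives the exact Lipschitz constant and enlarges the certified radius by a factor of up to order $\sqrt d$. A random radius reduces the dependence on $L$ to at most a logarithm.

We do not claim that (7) is exact at each fixed $c$, or that the bounds for GI and IG are optimal. Theorems 2 and 3 need a bounded output. All statements concern the exact expectation $h$. In a sampled implementation, $c$ in (7) should be replaced by a lower confidence bound.

## A Proofs

We write $s_T=\sqrt{1-T^2}$, and $\operatorname{clip}_I$ for the projection onto an interval $I$. We use the standard moments

$$\mathbb Eu_1^2=\frac1d,\qquad\mathbb Eu_1^4=\frac3{d(d+2)},\qquad\mathbb Eu_1^2u_2^2=\frac1{d(d+2)}.$$

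In proving upper bounds on the displacement of $h$, we may assume that the function being differentiated is smooth. Indeed, mollification preserves its Lipschitz bound and its range constraint. The gradients converge boundedly almost everywhere, so the smoothed attributions converge pointwise.

### A.1 Proofs of the lemmas

**Proof of Lemma 1.** We have $\tilde p\ne0$ and

$$2p\cdot\tilde p\ge\|\tilde p\|^2+\|p\|^2-\ell^2\ge2\|\tilde p\|\sqrt{\|p\|^2-\ell^2}.\qquad\square$$

**Proof of Lemma 2.** The variables $\varsigma,\vartheta,\omega$ are independent, and $\vartheta$ has density $\kappa_d\cos^{d-2}\vartheta$. The vectors $u,t$ are orthonormal, and

$$\varsigma v=\sin\vartheta\,u+\cos\vartheta\,t. \tag{10}$$

Hence $(u\cdot v)\,\partial_vf=\sin^2\vartheta\,N+\sin\vartheta\cos\vartheta\,S$. Applying (3) to $G=\partial_vf$ gives (5).

Next, $\int a=\mathbb Eu_1^2=1/d$ and $\int\sqrt{a^2+b^2}=\mathbb E|u_1|\le1/\sqrt d$. The function $b$ is a product of log-concave functions and is largest at $\sin^2\vartheta=1/d$. Log-convexity of $\Gamma$ gives $\Gamma(y+\frac12)\le\sqrt y\,\Gamma(y)$, so $\kappa_d\le\sqrt{2(d-1)/\pi}$. Therefore

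$$\max b\le\sqrt{2/\pi}\,(1-1/d)^{d/2}\le\sqrt{2/(\pi \mathrm e)}<1/2.\qquad\square$$

### A.2 Proof of Theorem 1

Scale so that $M=1$ and $c=\mu$. Splitting the balls into shared and unshared parts gives

$$h(x)=p+q,\qquad h(x+\delta)=p+\tilde q,\qquad\|p\|\le1-\tau,\quad\|q\|,\|\tilde q\|\le\tau. \tag{11}$$

If $\tau'=\tau(\|\delta\|)<\tau$, we first obtain (11) with $\tau'$. Moving the fraction $(\tau-\tau')/(1-\tau')$ of $p$ into both $q$ and $\tilde q$ then gives (11) with $\tau$. Conversely, when $\|\delta\|=\epsilon$, every triple in (11) is realized by a function $g$ that is constant on each of the three regions. It remains to maximize the angle subject to (11).

Suppose $\mu\le2\tau$. For a unit vector $e$, take $p=(\mu-\tau)_+e$, $q=\mu e-p$ and $\tilde q=-\tau e$. Then $h(x+\delta)$ is a nonpositive multiple of $h(x)$, and the value is $-1$.

Now suppose $\mu>2\tau$. The feasible values of $s=\|p\|$ form the interval $[\mu-\tau,\min\{\mu+\tau,1-\tau\}]$, so $s>\tau$. The law of cosines bounds the angle between $h(x)$ and $p$. Lemma 1 bounds the angle between $p$ and $h(x+\delta)$. The total angle is therefore at most

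$$\Theta(s)=\arccos\frac{\mu^2+s^2-\tau^2}{2\mu s}+\arcsin\frac\tau s.$$

Both terms are less than $\pi/2$. They are attained together by placing $h(x)$ and $h(x+\delta)$ on opposite sides of $p$ in one plane.

In the interior of $[\mu-\tau,\mu+\tau]$, differentiation gives

$$s\,\Theta'(s)=\phi(\mu^2-s^2-\tau^2)-\phi(2\tau^2),\qquad\phi(y)=\frac y{\sqrt{4s^2\tau^2-y^2}}.$$

Since $\phi$ is increasing, $\Theta$ increases up to $s_*=\sqrt{\mu^2-3\tau^2}$ and decreases afterwards. Also $\mu-\tau<s_*<\mu$. The feasible maximizer is thus $\min\{s_*,1-\tau\}$.

The condition $s_*\le1-\tau$ is equivalent to $\mu^2\le1-2\tau+4\tau^2$. In that case, with $m=\sqrt{\mu^2-4\tau^2}$,

$$\cos\Theta(s_*)=\frac{\mu^2-2\tau^2}{\mu s_*}\cdot\frac m{s_*}-\frac{\tau m}{\mu s_*}\cdot\frac\tau{s_*}=\frac m\mu.$$

Otherwise the value is $\cos\Theta(1-\tau)$, which is the third expression. $\square$

### A.3 Proof of Theorem 2

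**Part (i).** Let $f$ be smooth, and fix a meridian and $\lambda\ge0$. Since $rS=\frac d{d\vartheta}f(y+ru)$, the integral of $S$ over any interval has absolute value at most $1/r$. The superlevel sets of $b$ are intervals, so

$$\Big|\int\min\{b,\lambda\}\,S\,d\vartheta\Big|=\Big|\int_0^\lambda\int_{\{b>\ell\}}S\,d\vartheta\,d\ell\Big|\le\frac\lambda r. \tag{12}$$

Because $N^2+S^2\le L^2$, the Cauchy–Schwarz inequality gives

$$|aN+(b-\lambda)_+S|\le L\sqrt{a^2+(b-\lambda)_+^2}.$$

Substituting $b=\min\{b,\lambda\}+(b-\lambda)_+$ into (5) yields $|v^\top\nabla h(y)v|\le\frac drJ(\lambda)$. The matrix $\nabla h(y)$ is the Hessian of the ball average of $f$, so it is symmetric. Its operator norm is therefore at most $K$, and Lemma 1 gives (7). The choices $\lambda=0$ and $\lambda=1/2$, together with Lemma 2, give (8).

**Part (ii).** We find the best derivatives along a meridian, realize them by a function on $\mathbb R^d$, and then prescribe $h(0)$.

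*Step 1: the extremal derivatives.* The function $J$ is convex and tends to infinity. Let $\lambda$ be a minimizer. On $(0,\pi/2)$, put

$$R=\sqrt{a^2+(b-\lambda)_+^2},\qquad N^*=\frac{La}R,\qquad S^*=\frac{L(b-\lambda)_+}R.$$

By dominated convergence, $J'(\lambda)=1/r-\int S^*$, with a right derivative at $0$. Thus $r\int S^*\le1$, with equality if $\lambda>0$. It follows that

$$\int(aN^*+bS^*)=L\int R+\lambda\int S^*=J(\lambda). \tag{13}$$

We also have $(N^*)^2+(S^*)^2=L^2$ and $0\le S^*\le Lb/\sqrt{a^2+b^2}=L\cos\vartheta$.

*Step 2: a function with these derivatives.* Take $v=e_1$ and center the sphere at $0$. For $\ell=r\sin\vartheta\in(0,r)$, define

$$\alpha(\ell)=S^*/\cos\vartheta\in[0,L],\qquad\beta(\ell)=N^*-\alpha(\ell)\sin\vartheta\in[-L,L].$$

These functions are locally Lipschitz on $(0,r)$. By (10), $\alpha\varsigma e_1+\beta u=N^*u+S^*t$. Consequently

$$\alpha^2+\beta^2+2\alpha\beta\,\ell/r=L^2,\qquad\int_0^r\alpha\,d\ell=r\int S^*\,d\vartheta\le1. \tag{14}$$

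Fix $\gamma\in(0,1)$ and a smooth cutoff $\chi$ with values in $[0,1-\gamma]$ and compact support in $(0,r)$. Extended by zero, $\tilde\alpha=\chi\alpha$ and $\tilde\beta=\chi\beta$ are Lipschitz. For small $\xi>0$, set

$$f_1(z)=\frac\gamma2+\int_0^{|z_1|}\tilde\alpha(\ell)\,d\ell+\tilde\beta(|z_1|)\operatorname{clip}_{[-\xi,\xi]}(\|z\|-r).$$

By (14), $0\le f_1\le1$ when $L\xi\le\gamma/2$. Almost everywhere,

$$\nabla f_1(z)=\tilde\alpha\operatorname{sign}(z_1)e_1+\mathbf 1_{\{|\|z\|-r|<\xi\}}\,\tilde\beta\,\frac z{\|z\|}+O(\xi),$$

with an error uniform in $z$. Outside the shell, the main term has norm at most $(1-\gamma)L$. Inside it, the squared norm of the main term is $\chi^2L^2+O(\xi)$ by (14). Hence $f_1\in\mathcal F_L$ for small $\xi$.

The function $f_1$ is even in every coordinate. Its smoothed gradient $h_1$ therefore satisfies $h_1(\epsilon e_1)=m(\epsilon)e_1$, with $m(0)=0$. At each point of the sphere, $f_1$ is differentiable, because the clipped factor vanishes there and $\tilde\beta$ is continuous. Its gradient there is $\chi\,(N^*u+S^*t)$. Formula (3) and dominated convergence give

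$$m'(0)=\frac dr\,\mathbb E[u_1\partial_1f_1(ru)]=\frac dr\int_0^{\pi/2}\chi(r\sin\vartheta)\,(aN^*+bS^*)\,d\vartheta.$$

By (13), this tends to $K$ as $\gamma\to0$ and $\chi\to1$ pointwise on $(0,r)$. Thus $K$ cannot be reduced.

*Step 3: the certified radius.* Part (i) gives $\epsilon^*\ge cs_T/K$. For the converse, fix $q\in(s_T,1)$, and put $e=-qe_1+\sqrt{1-q^2}\,e_2$ and $\epsilon=qc/K$. Define

$$f(z)=(1-\gamma)f_1(z)+\gamma\operatorname{clip}_{[0,1]}\Big(\frac12+\frac c\gamma\,e\cdot z\Big).$$

For small $c$, we have $f\in\mathcal F_L$, and the clipping is inactive on $\mathcal B(0;r+\epsilon)$. Then $h(0)=ce$, and

$$\frac{h(\epsilon e_1)}c\longrightarrow e+q\,\frac{(1-\gamma)m'(0)}K\,e_1\qquad(c\to0).$$

Choose $\gamma$ and $\chi$ so that $(1-\gamma)m'(0)/K$ is close to $1$. The limit is then close to $\sqrt{1-q^2}\,e_2$, whose cosine with $e$ is $\sqrt{1-q^2}<T$. So $\epsilon^*\le qc/K$ for all small $c$. Letting $q\downarrow s_T$ proves (ii).

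**Part (iii).** If $H=L$, the first bound in (8) gives $K\le k$. If $H=1/\sigma$, the second gives $K\le3k/2$.

We next construct $f_1\in\mathcal F_L$, even in every coordinate, whose smoothed gradient satisfies $h_1(\epsilon e_1)=m(\epsilon)e_1$ with

$$m(\epsilon)\ge k\epsilon/5\qquad\text{for }0\le\epsilon\le H/(7k). \tag{15}$$

This range implies $\epsilon\le\sigma/7$. Put $\nu=\mathbb E\cos(\eta_1/\sigma)$, so that $\nu\ge1-\mathbb E\eta_1^2/(2\sigma^2)\ge1/2$.

*Case $k=H/\sigma$.* Take $f_1(z)=\frac{H\sigma}2\big(1-\cos(z_1/\sigma)\big)$. Then $m(\epsilon)=\frac{H\nu}2\sin(\epsilon/\sigma)$. This gives (15) and $K\ge m'(0)\ge k/4$. This function belongs to $\mathcal F_L$ for all parameter values, and it also shows that the largest possible $c$ is at least $H/4$.

*Case $k=L/r>H/\sigma$.* Here $L>\sqrt d\,H$, so $H=1/\sigma$ and the range in (15) is $\epsilon\le\sqrt d/(7L)$. Take $f_1(z)=\psi(\|z\|)$, where $\psi(\rho)=\operatorname{clip}_{[0,1]}(\frac12+L(\rho-r))$. Pairing $u_1$ with $-u_1$ in (3) gives

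$$m(\epsilon)=\frac d{2r}\,\mathbb E\big[|u_1|\,(\psi(\rho_+)-\psi(\rho_-))\big],\qquad\rho_\pm=\sqrt{r^2+\epsilon^2\pm2r\epsilon|u_1|}.$$

The integrand is nonnegative. On the event $|u_1|\le3/\sqrt d$,

$$|\rho_\pm-r|\le\epsilon|u_1|+\frac{\epsilon^2}{2r}\le\frac{7\epsilon}{2\sqrt d}\le\frac1{2L},$$

so no clipping occurs. Moreover, $\rho_+-\rho_-=4r\epsilon|u_1|/(\rho_++\rho_-)\ge\epsilon|u_1|$. Finally,

$$\mathbb E\big[u_1^2;\,|u_1|\le3/\sqrt d\,\big]\ge\frac1d-\frac d9\,\mathbb Eu_1^4\ge\frac2{3d}.$$

Hence $m(\epsilon)\ge L\epsilon/(3r)=k\epsilon/3$. This gives (15) and $K\ge k/3$.

Now let $c\le H/105$. For a unit vector $e$, the function

$$f_0(z)=\frac{H\sigma}2+\frac{2c\sigma}\nu\sin(e\cdot z/\sigma)$$

belongs to $\mathcal F_L$. So does $f=(f_0+f_1)/2$, whose smoothed gradient is

$$h(y)=c\cos(e\cdot y/\sigma)\,e+\tfrac12h_1(y).$$

In particular, $h(0)=ce$. The value $\epsilon=15cs_T/k$ lies in the range of (15), so $m(\epsilon)/2\ge\frac32cs_T$.

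If $T\ge1/\sqrt2$, take $e=e_2$. The angle between $h(0)$ and $h(\epsilon e_1)$ has tangent at least $\frac32s_T>s_T/T$. If $T<1/\sqrt2$, take $e=-e_1$. Then $m(\epsilon)/2>c$, and the two vectors point in opposite directions. In both cases the cosine is below $T$. Therefore

$$\epsilon^*\le15cs_T/k\le23cs_T/K.$$

The lower bound on $\epsilon^*$ is part (i). $\square$

### A.4 Proof of Theorem 3

Translate so that $x'=0$.

*Step 1: the potential.* For SM and GI, let $\Phi=f$. For IG, let

$$\Phi(z)=\int_0^1\frac{f(\alpha z)-f(0)}\alpha\,d\alpha.$$

The integrand is $L$-Lipschitz in $z$. By the theorems of Rademacher and Fubini, for almost every $z$ it is differentiable at $z$ for almost every $\alpha$. Dominated convergence then gives $g_{\rm IG}(z)=z\odot\nabla\Phi(z)$ almost everywhere. Furthermore,

$$|\Phi(z)-\Phi(z')|\le\int_0^1\min\{L\|z-z'\|,\,1/\alpha\}\,d\alpha\le1+\max\{0,\ln(L\|z-z'\|)\}.$$

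So $\Phi$ oscillates by at most $\Delta$ on $\mathcal B(x;r+w+\epsilon)$, the only region that is sampled. Clip $\Phi$ to its range on that ball, subtract a constant, and mollify. In all three cases, we may now assume that $\Phi$ is smooth, $L$-Lipschitz, and takes values in $[0,\Delta]$.

*Step 2: the Hessian.* Let $\bar\Phi(y)=\mathbb E\,\Phi(y+\eta)$ and $N=\partial_\rho\Phi(y+\rho u)$. For each fixed $u$,

$$|\mathbb E_\rho N|\le L_w,\qquad|\mathbb E_\rho[N/\rho]|\le L_w/r. \tag{16}$$

The bounds with $L$ in place of $L_w$ are immediate. For $w>0$, the integral of $N$ over any interval is at most $\Delta$ in absolute value. By the second mean value theorem, $\int_r^{r+w}N\rho^{-1}d\rho=r^{-1}\int_r^{r'}N\,d\rho$ for some $r'\in[r,r+w]$. This gives the bounds with $\Delta/w$.

Apply (5) to $\Phi$ at radius $\rho$, and average over $\rho$. By (16) and $\int a=1/d$, the radial term is at most $L_w/r$ in absolute value. By (12), applied to $\Phi/\Delta$ with $\lambda=1/2$, the tangential term is at most $d\Delta/(2r^2)$. Thus

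$$\|\nabla^2\bar\Phi\|_{\rm op}\le\frac{L_w}r+\frac\Delta{2\sigma^2}. \tag{17}$$

This proves the claim for SM.

*Step 3: the factor $z$.* Let $g(z)=z\odot\nabla\Phi(z)$. Fix $y\in\mathcal B(x;\epsilon)$ and unit vectors $n,v$. Put $D=\operatorname{diag}(n)$ and $Y(z)=(v\cdot z)Dz$. By (3),

$$n\cdot\partial_vh(y)=(n\odot y)^\top\nabla^2\bar\Phi(y)\,v+d\,\mathbb E_{\rho,u}\big[Y(u)\cdot\nabla\Phi(y+\rho u)\big]. \tag{18}$$

The first term is at most $X$ times (17) in absolute value.

For the second, let $\Psi(z)=\Phi(y+z)-\Delta/2$. The field $Y$ is homogeneous of degree two. Writing $A$ for the area of the unit sphere, the divergence theorem gives

$$\int_{\mathcal B(0;\rho)}(Y\cdot\nabla\Psi+\Psi\operatorname{div}Y)\,dz=A\rho^{d+1}\,\mathbb E_u\big[\Psi(\rho u)\,Y(u)\cdot u\big].$$

Differentiating in $\rho$ and dividing by $A\rho^{d+1}$ yields

$$\mathbb E_u\big[Y(u)\cdot\nabla\Psi(\rho u)\big]=\mathbb E_u\big[(Y(u)\cdot u)\,N\big]+\frac1\rho\,\mathbb E_u\big[\Psi(\rho u)\,W\big], \tag{19}$$

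where $W=(d+1)\,Y(u)\cdot u-\operatorname{div}Y(u)$.

Put $Q=u^\top Du$ and $\zeta=\operatorname{tr}D$. Then

$$Y(u)\cdot u=(v\cdot u)\,Q,\qquad W=(v\cdot u)\big((d+1)Q-\zeta\big)-v^\top Du.$$

Since $\operatorname{tr}D^2=1$ and $\zeta^2\le d$,

$$\mathbb EQ=\frac\zeta d,\qquad\mathbb EQ^2=\frac{\zeta^2+2}{d(d+2)}\le\frac1d,$$

$$\mathbb E\big((d+1)Q-\zeta\big)^2=\frac{2(d+1)^2-(2d+3)\zeta^2}{d(d+2)}\le\frac94.$$

The Cauchy–Schwarz inequality now gives $\mathbb E|Y(u)\cdot u|\le1/d$ and $\mathbb E|W|\le5/(2\sqrt d)$.

Average (19) over $\rho$, and use (16) and $|\Psi|\le\Delta/2$. The second term of (18) is then at most $L_w+5\Delta/(4\sigma)$ in absolute value. Adding the two bounds gives $\|\nabla h\|_{\rm op}\le K_w$ on $\mathcal B(x;\epsilon)$. Integrating along the segment from $x$ to $x+\delta$ and applying Lemma 1 completes the proof. $\square$

### A.5 Proof of Corollary 1

Part (i) follows from (7).

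The density of $|\eta_1|$ is nonincreasing, so $\tau$ is concave. Chebyshev's inequality gives $\tau(2\sqrt2\,\sigma)>1/2$. Hence

$$\epsilon\le4\sqrt2\,\sigma\,\tau(\epsilon)\quad\text{for }\epsilon\le2\sqrt2\,\sigma, \tag{20}$$

and in particular (20) holds whenever $\tau(\epsilon)\le1/2$.

For (ii), (4) gives $\mu=c/L\le1/2$. Since $1-2\tau+4\tau^2\ge3/4$, the third case of Theorem 1 does not occur. So $T_{\rm bd}\ge T$ implies $2\tau\le\mu s_T$. By (8),

$$\frac{\sigma K}L\le\frac1{\sqrt d}+\frac1{2L\sigma}\le\frac3{2\Lambda}.$$

Then (20) gives

$$\epsilon\le\frac{2\sqrt2\,\sigma cs_T}L=2\sqrt2\,\frac{\sigma K}L\,\epsilon_T\le\frac{3\sqrt2}\Lambda\,\epsilon_T.$$

If $T_{\rm WK}\ge T\ge1/2$, then $2\tau\le\mu s_T/T\le2\mu s_T\le1$. The same computation gives $\epsilon\le6\sqrt2\,\epsilon_T/\Lambda$.

For (iii), $T_{\rm bd}\ge T$ requires $2\tau<c/L\le1$. By (20) and (4), $\epsilon<2\sqrt2\,\sigma c/L\le\sqrt2/L$.

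Finally, take $f(z)=\operatorname{clip}_{[0,1]}(\frac12+Lz_1)$, $x=0$ and $r=d/L$, so that $\sigma=\sqrt d/L$. By (20), $c=L\,\tau(1/L)\ge1/(4\sqrt2\,\sigma)$. By (8), $K\le3/(2\sigma^2)$. Therefore

$$\epsilon_T\ge\frac{s_T\,\sigma}{6\sqrt2}\ge\frac{s_T\sqrt d}{9L}.\qquad\square$$
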